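# The Value of a Prediction Window in Integrated Cellular and Wi-Fi Networks: Exact Large-Delay Asymptotics of the Power-Delay Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator of cellular and Wi-Fi networks can save power by delaying traffic, and can shorten that delay by predicting a window of $W$ frames. Yu, Cheung, Huang, and Huang showed that power within $\varepsilon$ of the minimum is compatible with an average backlog $O(1/\varepsilon)$. Their bounds do not depend on $W$. We determine the optimal backlog and its dependence on $W$, assuming bounded i.i.d. frames, known statistics, and error-free prediction. For any number of users and almost every supportable arrival rate vector, the least backlog is $(\Gamma(\varepsilon W)+o(1))/\sqrt{\varepsilon}$ as $\varepsilon\to0$, uniformly in $W$. The function $\Gamma$ is the value of a Brownian control problem. Unless $\Gamma$ vanishes identically, the critical window size has order $1/\varepsilon$, and much longer windows asymptotically reduce the optimal delay by at least 29%. If the users also decouple into pools, the reduction is a universal constant, about 60.7%, given by the first Airy zero and the variance of Chernoff's distribution.

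## I. Introduction

Power is a large running cost of a mobile network. An operator can lower it by making traffic wait for a strong channel or a nearby Wi-Fi access point. Forecasts of mobility, channels, and demand should shorten this wait. We ask by how much, and how far ahead the forecasts must reach.

We use the two-timescale model of Yu *et al.* [1], in which the operator sees $W$ frames at a time. Theorems 1 and 2 of [1] analyze the non-predictive algorithm ENSRA and its predictive version P-ENSRA. When the power must stay within $\varepsilon$ of its minimum, their backlog bounds are at best $O(1/\varepsilon)$. The bounds are the same for every $W$, and [1] leaves the effect of $W$ open.

Three difficulties arise. First, a predictive decision is correlated with future randomness, so lower bounds based on conditional drift do not apply. Second, the users share subchannels and access points, and the minimum power can be curved in some rate directions and flat in others. Third, serving an empty queue can waste a constant amount of power, so even rare failures of a schedule matter.

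In the first part of the paper, we prove a lower bound for all predictive algorithms and construct an algorithm that meets it. In the second part, we study how the resulting constant depends on the window. Table I compares the guarantees.

**Table I. Average backlog at excess power $\varepsilon$**

| Work | Window | Backlog | Uses statistics |
|---|---|---|---|
| Yu *et al.* [1] | any $W$ | at best $O(1/\varepsilon)$ | no |
| Neely [3], curved power function | none | $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ | no |
| Theorem 1, almost every arrival rate | any $W\le\infty$ | optimum is $(\Gamma(\varepsilon W)+o(1))\varepsilon^{-1/2}$ | yes |

Our contributions concern i.i.d. frames, exact predictions, and the limit $\varepsilon\to0$.

- *Exact tradeoff for every window:* We prove matching upper and lower bounds whenever the minimum power has a second-order expansion at the arrival rate. This holds at almost every rate (Theorem 1).
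- *Gain from prediction:* If $\Gamma\not\equiv0$, then $\Gamma(w)<\Gamma(0)$ for all $w>0$ and $\Gamma(\infty)\le\Gamma(0)/\sqrt2$. Moreover, $\Gamma(w)-\Gamma(\infty)$ has exact order $1/(1+w)$ (Theorem 2).
- *Closed forms:* If, in addition, the users decouple into pools, then $\Gamma(\infty)/\Gamma(0)\approx0.3933$ (Theorem 3).

The tradeoff without prediction has a long history. Berry and Gallager in [2] proved the square-root lower bound for one link. Neely in [3] extended it to many users and attained it up to a logarithm. Huang and Neely in [4] obtained a similar tradeoff from quadratic Lyapunov functions, with some packet dropping. Qu and Varma in [5] recently obtained the order $\varepsilon^{-1/2}$, without matching constants, for one queue with controlled arrivals. Vineeth and Mukherji in [6] showed that monotone policies need delay $\Omega(1/\varepsilon)$ at corners of the power function.

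Future information has been studied in other queueing models. Huang *et al.* in [7] allowed packets to be served before they arrive, which the present model forbids. Spencer *et al.* in [8], Xu in [9], and Bray in [10] found critical window sizes for admission control. Lifshits and coauthors in [11]–[13] studied least-energy approximation of a scalar Wiener process, with and without knowledge of its future. Their problems are the closest relatives of our limiting problem. We know of no earlier work that gives the leading constant of the multiuser power-delay tradeoff as a function of the window.

We borrow several tools: Brownian drift control [14], workload reduction [15], weak convergence of controlled queues [16], and the barrier diffusions of [11]. Our scalar offline schedule is a form of lazy scheduling [17], and its analysis uses the convex minorant process of Groeneboom [18].

Sections II and III give the model and the problem. Section IV gives the lower bound, and Section V gives the algorithm and the main theorem. Section VI studies the window size, and Section VII concludes. All proofs are in the Appendix.

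## II. System Model

### A. Two-timescale operations

An operator serves $L$ users through one OFDM macrocell and several Wi-Fi networks [1]. A frame has $T$ slots. Once per frame, the operator attaches each user to the macrocell or to a Wi-Fi network covering that user. In each slot, it divides the subchannels and a limited power budget among the macrocell users. We call all these choices for one frame an *operation* $\beta$.

### B. Randomness

The state $\omega_k$ lists the locations, channel gains, and arrivals of frame $k$. We append to it an independent uniform variable, which the operator can use to randomize.

Let $a(\omega)\in\mathbb R_+^L$ be the arrivals of a frame. Let $r(\omega,\beta)\in\mathbb R_+^L$ be the service offered during the frame, and $p(\omega,\beta)$ its power per slot. We use only the following properties of the model.

- The states $\omega_k$ are i.i.d.
- Arrivals, rates, and power in a slot are nonnegative and bounded.
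- The feasible operations form a compact set that depends measurably on $\omega$. The functions $r$ and $p$ are measurable in $\omega$ and continuous in $\beta$.

### C. Prediction model

Frames are grouped into consecutive windows of $W$ frames. At the start of a window, the operator learns all of its states. Thus $W=1$ reveals only the current frame, and $W=\infty$ reveals the whole future. Algorithms may depend on the distribution of $\omega$.

## III. Problem Formulation

### A. Objective

With $A_l(t)$ and $r_l(t)$ the arrivals and offered service in slot $t$, the queues obey
$$Q_l(t+1)=[Q_l(t)-r_l(t)]^++A_l(t),\qquad Q_l(0)=0 .$$
Let $\overline P$ and $\overline Q$ be the upper limits of the expected time averages of the power and of $\sum_lQ_l(t)$. Let $P^*$ be the least power compatible with stability. We study
$$Q^*_W(\varepsilon)=\inf\{\overline Q:\ \overline P\le P^*+\varepsilon\},\tag{1}$$
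where the infimum runs over all algorithms with window size $W$. By Little's law, this is proportional to the least average delay. Throughout, $n=\varepsilon^{-1/2}$, and $C$ denotes constants independent of $n$.

### B. Minimum power function

An *action* is a pair $(\beta,s)$ with $0\le s\le r(\omega,\beta)$. The vector $s$ is the service credited to the queues. A *stationary rule* chooses the action as a function of $\omega$. Define
$$P(\mu)=\min\{\mathbb Ep:\ \mathbb Es=\mu\}$$
over stationary rules. The attainable pairs $(\mathbb Es,\mathbb Ep)$ form a compact convex set [20]. Hence the minimum is attained, and $P$ is convex on its domain $\Lambda$, the capacity region. With $\lambda=\mathbb Ea$, we have $P^*=P(\lambda)$ [3].

**Assumption 1.** The vector $\lambda$ is interior to $\Lambda$, and for some vector $\gamma$ and matrix $H\succeq0$,
$$R(v):=P(\lambda+v)-P^*-\gamma\cdot v=\tfrac12v^{\mathsf T}Hv+o(|v|^2).\tag{2}$$

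By Alexandrov's theorem [22], a convex function has such an expansion almost everywhere. Assumption 1 therefore holds for almost every $\lambda\in\Lambda$. We impose it from now on, and we allow $H$ to be singular. Write $H=G^{\mathsf T}G$, where $G$ is a $d\times L$ matrix of rank $d$.

Define the *regret* of an action by
$$c=p-\gamma\cdot s-\min\,(p'-\gamma\cdot s'),$$
where the minimum is over all actions in the same state. The regret is nonnegative and bounded.

Call a sequence of actions *admissible* if the frame backlog
$$q_0=0,\qquad q_{k+1}=q_k+a_k-s_k$$
stays nonnegative. Let $\overline q$ be the upper limit of the expected time average of $\mathbf 1\cdot q_k$. The first lemma lets us work with $q_k$ and $c_k$ alone.

**Lemma 1.** *Every admissible sequence has $\overline Q\le\overline q+C$. For any operations, the credits $s_k=\min(r_k,q_k+a_k)$ are admissible and give $\overline q\le\overline Q+C$. If $\overline q<\infty$, then*
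$$\overline P-P^*=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb Ec_k .\tag{3}$$

For small $v$, let $\pi_v$ be a rule attaining $P(\lambda+v)$, chosen measurably in $v$. Denote its credit by $s^v$ and its regret by $c^v$. Pick a subgradient $z(v)\in\partial R(v)$, and set
$$D(\omega,z)=\max_{(\beta,s)}\,[\,z\cdot(s-s^0(\omega))-c\,].$$

**Lemma 2.** *Almost surely, $0\le D(\omega,z)\le C|z|$ and $0\le c^v\le C|v|$. As $v\to0$,*

1. *$z(v)=Hv+o(|v|)$;*
2. *$\mathbb Ec^v$ and $\mathbb ED(\omega,z(v))$ both equal $\frac12|Gv|^2+o(|v|^2)$;*
3. *$\mathbb E|G(s^v-s^0)|^2\to0$.*

Finally, put $\xi=a-s^0$, which has mean zero, and $\Sigma=\operatorname{Cov}(G\xi)$.

## IV. Delay Lower Bound with Prediction

### A. Brownian control problem

We measure backlog in units of $n$ and time in units of $n^2$ frames. A backlog $x$ has *workload* $Gx$. The possible workloads form the cone $\mathcal C=G\mathbb R_+^L$, and the least backlog with workload $y$ is
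$$f(y)=\min\{\mathbf 1\cdot x:\ x\ge0,\ Gx=y\}.\tag{4}$$
This function is convex, positively homogeneous, and piecewise linear on $\mathcal C$. It satisfies $|y|/C\le f(y)\le C|y|$.

Let $B$ be a two-sided Brownian motion with covariance $\Sigma$. Let $\mathcal F_t$ be the completed $\sigma$-field of its increments before $t$. For a scaled window size $0<w<\infty$, put $\mathbb T_w=w\mathbb Z$ and $t^+=w(\lfloor t/w\rfloor+1)$. For $w=0$ and $w=\infty$, put $\mathbb T_w=\mathbb R$, with $t^+=t$ and $t^+=\infty$ respectively.

A *$w$-policy* is a continuous $\mathcal C$-valued process $(X_t)_{t\in\mathbb R}$ with
$$dX_t=dB_t-u_t\,dt\tag{5}$$
for some *control* $u$, subject to two conditions.

- **(P1)** The joint law of $X$ and the increments of $B$ is invariant under time shifts in $\mathbb T_w$.
- **(P2)** If $w<\infty$ and $t\in\mathbb T_w$, the increments of $B$ after $t$ are independent of $\mathcal F_t\vee\sigma(X_{t'}:t'\le t)$.

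The policy is *strong* if every $X_t$ is $\mathcal F_{t^+}$-measurable. With $\langle\cdot\rangle$ denoting the time average, its energy and backlog are
$$e(X)=\big\langle\tfrac12\mathbb E|u_t|^2\big\rangle,\qquad b(X)=\big\langle\mathbb Ef(X_t)\big\rangle .$$
We consider only policies for which both costs are finite, and define
$$\Gamma(w)=\inf\{b(X):\ X\text{ is a }w\text{-policy},\ e(X)\le1\}.\tag{6}$$

**Lemma 3.**

1. *If $X$ is a $w$-policy, then $\mathbb E[X\mid B]$ is a strong $w$-policy with no larger costs. Strong $w$-policies form a convex set, on which $e$ and $b$ are convex.*
2. *For $w\in\{0,\infty\}$ and $\theta>0$, rescaling turns the costs $(e,b)$ into $(e/\theta^2,\theta b)$. Hence $\Gamma(w)=\inf b\sqrt e$ in these two cases.*
3. *There is a bounded strong $0$-policy $Y$ whose control satisfies $\mathbb E|u_t^Y|^4<\infty$. It is a $w$-policy for every $w$.*
4. *The costs of a strong $w$-policy are limits of the costs of bounded ones. Moreover, $\Gamma(w)$ is the infimum of $b$ over bounded strong $w$-policies with $e<1$.*

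### B. Lower bound

The next lemma shows that no algorithm does better than (6).

**Lemma 4.** *Let $\varepsilon\to0$ and $\varepsilon W\to w\in[0,\infty]$ along a sequence. Suppose that algorithms with window size $W$ achieve $\overline P\le P^*+\varepsilon$ and $\sqrt\varepsilon\,\overline Q\to b<\infty$. Then some $w$-policy has $e(X)\le1$ and $b(X)\le b$.*

The proof uses an inequality that holds for every action on every sample path. It therefore applies however the actions depend on the future.

## V. Network Selection and Resource Allocation with Prediction

Fix a sequence with $\varepsilon\to0$ and $\varepsilon W\to w$. We turn a Brownian policy into an algorithm by combining a safe rule, a plan, and a tracking rule.

### A. Safe rule

Put $y_l=(q_l+\nu)/n$. The *safe rule* applies $\pi_v$ with
$$v_l=\frac\kappa n\Big(1-\frac1{y_l}\Big),$$
and then lowers the credit to $\min(s^v,q+a)$. It uses no prediction. Let
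$$\Phi(q)=\sum_l\big(y_l^{-2}+\exp(2y_l)\big).$$

**Lemma 5.** *There are constants $\kappa,\nu,C_0$, and a constant $C_\tau$ for each $\tau\ge1$, such that the following holds for large $n$. Run the safe rule from $q$ for $N\le2\tau n^2$ frames, and let $S=\sum_{k<N}(c_k+n^{-3}\mathbf 1\cdot q_k)$. Then*
$$\mathbb E\Phi(q_N)\le\exp(-N/n^2)\Phi(q)+C_0,\qquad \mathbb E\big[(S+\Phi(q_N))^2\big]\le C_\tau^2\,\Phi(q)^2 .$$

### B. Plans

Let $\tilde B$ be a Brownian motion in $\mathbb R^L$ with covariance $\operatorname{Cov}(\xi)$, and take $B=G\tilde B$. A *plan* on $[0,\tau]$ maps each continuous path to one of finitely many step functions $v:[0,\tau]\to\mathbb R^L$. We require that $v_t$ depend only on the path up to time $t^+$, and that the map be continuous at almost every path of $\tilde B$. Write
$$F_t=\tilde B_t-\int_0^tv_{t'}\,dt' .$$

**Lemma 6.** *For each bounded strong $w$-policy $X$ and $\delta\in(0,1)$, there is a constant $C_X$ with the following property. For every $\tau\ge4$ in $\mathbb T_w$ and every $\eta>0$, some plan satisfies*
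$$\mathbb E\int_0^\tau\tfrac12|Gv_t|^2dt\le\tau e(X)+C_X,\qquad \mathbb E\int_0^\tau|F_t|_1dt\le\tau\big(b(X)+2L\delta\big)+C_X,\tag{7}$$
*and, with probability greater than $1-\eta$,*
$$-2\delta<F_{l,t}<C_X\ \text{ for all }l,t,\qquad |F_\tau|_\infty<2\delta .\tag{8}$$

### C. Tracking rule

Consider $N$ frames with $N/n^2\to\tau$, and a step function $v$ on $[0,\tau]$, called the target. Put $v_k=v(k\tau/N)$ and
$$\mathcal E_k=\frac1n\sum_{j<k}\Big(s_j-s_j^0-\frac{v_j}n\Big).$$
Let $\Pi$ be the orthogonal projection onto $\ker H$. In frame $k$, the *tracking rule* with gain $g$ applies $\pi_{(v_k-g\Pi\mathcal E_k)/n}$ if $|\mathcal E_k|\le1$, and $\pi_{v_k/n}$ otherwise. It corrects errors only along $\ker H$, where corrections are free to leading order.

**Lemma 7.** *Fix $\delta,\eta'\in(0,1)$ and a bounded family of deterministic targets on a common finite grid. If $g$ is large enough, then uniformly over the family,*
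$$\limsup_n\Pr\Big(\max_{k\le N}|\mathcal E_k|>\delta\Big)\le\eta',\qquad \mathbb E\Big|\sum_{k<N}c_k-\int_0^\tau\tfrac12|Gv_t|^2dt\Big|\to0 .$$

### D. Tracking predictive algorithm (TP-ENSRA)

Fix $M\ge\max(1,4C_0)$ such that $\Phi(q)\le M$ whenever $q/n\in[\frac12,\frac32]^L$ and $n$ is large. Call $q$ *good* if $\Phi(q)\le M$. For large $n$, a good $q$ has $q/n\in[1/(2\sqrt M),M]^L$. Take $\delta<1/(10\sqrt M)$, a plan from Lemma 6, and the box $\mathcal K=[\delta,M+C_X+1]^L$.

Divide time into *episodes* of $N$ frames, where $N/n^2\to\tau$. If $0<w<\infty$, an episode consists of $\tau/w$ windows. If $w=\infty$, each window is split into episodes of nearly equal length. If $w=0$, take $N=\lceil\tau n^2\rceil$.

**Algorithm 1: TP-ENSRA, one episode from backlog $q$**

1. If $q$ is not good, use the safe rule for the whole episode.
2. Otherwise, let $m$ be the piecewise linear margin with $m(0)=q/n$, $m=5\delta\mathbf 1$ on $[1,\tau-1]$, and $m(\tau)=\mathbf 1$.
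3. Let $\tilde B^n$ be the polygonal path with $\tilde B^n_{k\tau/N}=n^{-1}\sum_{j<k}\xi_j$, counting frames from the start of the episode. Track the target $v(\tilde B^n)-\dot m$.
4. Switch to the safe rule for the rest of the episode in the following cases.
   - If $w=0$, switch as soon as $q_k/n\notin\mathcal K$.
   - If $w>0$, make a check at the start of the episode and at each window boundary inside it. Switch if tracking would take $q_k/n$ out of $\mathcal K$ by the next check or by the end of the episode.

These steps use only available information. For large $n$ they also keep $q_k\ge0$, since tracking is used only when $q_k\ge\delta n\mathbf 1$.

### E. Performance analysis

**Lemma 8.** *Let $X$ be a bounded strong $w$-policy with $e(X)<1$, and let $b'>b(X)$. The parameters of TP-ENSRA can be chosen so that $\overline P\le P^*+\varepsilon$ and $\overline Q\le b'/\sqrt\varepsilon$ for all small $\varepsilon$ in the sequence.*

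Lemmas 4 and 8 give the main result.

**Theorem 1.** *In the model of Section II, suppose that Assumption 1 holds, as it does for almost every $\lambda\in\Lambda$. Then $\Gamma$ is finite and continuous on $[0,\infty]$, the infimum in (6) is attained, and*
$$\lim_{\varepsilon\to0}\ \sup_{1\le W\le\infty}\Big|\sqrt\varepsilon\,Q_W^*(\varepsilon)-\Gamma(\varepsilon W)\Big|=0 .\tag{9}$$

In the notation of [1], take $\varepsilon=1/V$. Theorem 1 replaces the backlog $O(V)$ by $(\Gamma(W/V)+o(1))\sqrt V$, and no algorithm with the same window has a smaller leading constant.

## VI. Impact of the Window Size

### A. General networks

If $\Sigma=0$, the policy $X\equiv0$ gives $\Gamma\equiv0$, and the optimal backlog is $o(\varepsilon^{-1/2})$. We now consider $\Sigma\ne0$. This holds, for example, when $H\neq0$ and the arrivals have nonsingular covariance and are independent of the rest of the state.

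**Theorem 2.** *Suppose that Assumption 1 holds and $\Sigma\ne0$. Then*
$$0<\Gamma(\infty)\le\Gamma(0)/\sqrt2,\tag{10}$$
$$\Gamma(w)<\Gamma(0)\quad\text{for all }w>0,\tag{11}$$
*and, for a constant $C$ that depends on the network,*
$$\frac1{C(1+w)}\le\Gamma(w)-\Gamma(\infty)\le\frac C{1+w}\quad\text{for all }w\ge0.\tag{12}$$

The critical window size thus has order $1/\varepsilon$, the square of the optimal delay. A window of size $o(1/\varepsilon)$ gains nothing to leading order, even if it is much longer than the delay. The full gain is obtained exactly when $\varepsilon W\to\infty$, and it is at least $1-1/\sqrt2>29\%$.

The idea behind (10) is to average a non-predictive policy with its time reversal. One control depends only on the past and the other only on the future. They are independent, so averaging halves the energy without increasing the backlog.

### B. Pooled networks

Call the network *pooled* if $H=\sum_{j=1}^dh_jh_j^{\mathsf T}$ for nonzero vectors $h_j\ge0$ with disjoint supports. This covers a single user and every diagonal $H$. It also covers the case where $P$ is locally a sum of functions of the total rates of disjoint user groups.

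Let $-\alpha\approx-2.33811$ be the largest zero of the Airy function $\operatorname{Ai}$. Let $\zeta$ be the point where a standard two-sided Brownian motion minus $t^2$ is largest. Its law is Chernoff's distribution, and $\mathbb E\zeta^2\approx0.26356$ [18], [19].

**Theorem 3.** *Suppose that Assumption 1 holds and the network is pooled. Put*
$$K_0=\Big[\sum_j\big(\operatorname{Var}(h_j\cdot\xi)/|h_j|_\infty\big)^{2/3}\Big]^{3/2}.$$
*Then*
$$\Gamma(0)=\sqrt2\,(\alpha/3)^{3/2}K_0\approx0.9730\,K_0,\qquad \Gamma(\infty)=(2\,\mathbb E\zeta^2)^{3/2}K_0\approx0.3827\,K_0 .$$

When $K_0>0$, the ratio is $2(3\mathbb E\zeta^2/\alpha)^{3/2}\approx0.3933$. It does not depend on the number of users, the frame length, or the traffic and channel distributions.

## VII. Conclusion

For i.i.d. frames and almost every arrival rate, we determined the optimal backlog up to $o(\varepsilon^{-1/2})$, uniformly in the window size. When the leading term is nonzero, sufficiently long windows reduce the delay by at least 29%, and by about 60.7% in pooled networks.

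TP-ENSRA is an achievability construction. Unlike the algorithms of [1], it uses the statistics of the system, and we bound neither its complexity nor the rate of convergence in (9). A version that learns the statistics, and extensions to Markov states and noisy predictions, are left for future work.

## References

[1] H. Yu, M. H. Cheung, L. Huang, and J. Huang, "Power-delay tradeoff with predictive scheduling in integrated cellular and Wi-Fi networks," arXiv:1512.06428, 2015.

[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[5] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

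[6] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[7] L. Huang, S. Zhang, M. Chen, and X. Liu, "When backpressure meets predictive scheduling," in *Proc. ACM MobiHoc*, 2014.

[8] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, 2014.

[9] K. Xu, "Necessity of future information in admission control," *Oper. Res.*, vol. 63, 2015.

[10] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[11] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[12] Z. Kabluchko and M. Lifshits, "Least energy approximation for processes with stationary increments," arXiv:1506.08369, 2015.

[13] M. A. Lifshits and S. E. Nikitin, "Energy saving approximation of Wiener process under unilateral constraints," arXiv:2306.13305, 2023.

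[14] B. Ata, J. M. Harrison, and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, 2005.

[15] J. M. Harrison and J. A. Van Mieghem, "Dynamic control of Brownian networks: State space collapse and equivalent workload formulations," *Ann. Appl. Probab.*, vol. 7, 1997.

[16] H. J. Kushner, *Heavy Traffic Analysis of Controlled Queueing and Communication Networks*. Springer, 2001.

[17] E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, "Energy-efficient packet transmission over a wireless link," *IEEE/ACM Trans. Netw.*, vol. 10, 2002.

[18] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probab. Theory Related Fields*, vol. 81, 1989.

[19] P. Groeneboom and J. A. Wellner, "Computing Chernoff's distribution," *J. Comput. Graph. Statist.*, vol. 10, 2001.

[20] R. J. Aumann, "Integrals of set-valued functions," *J. Math. Anal. Appl.*, vol. 12, 1965.

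[21] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[22] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

## Appendix

### A. Proof of Lemma 1

Unrolling the queue recursion gives, for $k\ge1$,
$$Q_l(kT)=\max_{t<kT}\Big[\sum_{t'=t}^{kT-1}A_l(t')-\sum_{t'=t+1}^{kT-1}r_l(t')\Big].$$
Let $q_k^\circ=\max_{j\le k}\sum_{i=j}^{k-1}(a_i-r_i)$, taken coordinatewise. Restricting $t$ to frame boundaries shows that $Q(kT)\ge q_k^\circ$. Moving $t$ to the next boundary shows that $Q(kT)\le q_k^\circ+C\mathbf 1$. Every admissible sequence has $q_k\ge q_k^\circ$, with equality when $s_k=\min(r_k,q_k+a_k)$. Queues change by a bounded amount within a frame, so the first two claims follow.

Since $\gamma=\nabla P(\lambda)$, we have $\mathbb E\min(p'-\gamma\cdot s')=\min_\mu(P(\mu)-\gamma\cdot\mu)=P^*-\gamma\cdot\lambda$. Therefore
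$$\sum_{k<K}\mathbb Ec_k=\sum_{k<K}(\mathbb Ep_k-P^*)+\gamma\cdot\mathbb Eq_K .$$
The sequence $\mathbb E\mathbf 1\cdot q_k$ starts at zero and has bounded increments. Hence $(\mathbb E\mathbf 1\cdot q_K)^2\le C\sum_{k\le K}\mathbb E\mathbf 1\cdot q_k=O(K)$, and (3) follows. $\square$

### B. Proof of Lemma 2

The convex functions $y\mapsto R(ty)/t^2$ converge pointwise to $\frac12y^{\mathsf T}Hy$ as $t\downarrow0$. Their subgradients at points $y_t\to y$ therefore converge to $Hy$ [21, Theorem 24.5]. This proves claim 1.

By definition $\mathbb Ec^v=R(v)$, so $c^0=0$ almost surely. This gives $D\ge0$, and $c\ge0$ gives $D\le C|z|$. Maximizing over stationary rules,
$$\mathbb ED(\omega,z(v))=\sup_{v'}\,[z(v)\cdot v'-R(v')]=z(v)\cdot v-R(v).$$
Together with (2), this proves claim 2. The rule $\pi_v$ attains this expectation, so it attains the maximum in $D(\omega,z(v))$ almost surely. Thus $c^v\le z(v)\cdot(s^v-s^0)\le C|v|$.

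Put $t=|v|$ and fix $y$. Then
$$z(ty)\cdot(s^v-s^0)\le c^v+D(\omega,z(ty)).$$
The right side is nonnegative and has mean $O(t^2)$. Dividing by $t$ gives $\mathbb E[Hy\cdot(s^v-s^0)]^+\to0$. Taking $y$ to be each signed coordinate vector gives $\mathbb E|H(s^v-s^0)|\to0$. Claim 3 follows because the credits are bounded and $\ker H=\ker G$. $\square$

### C. Proof of Lemma 3

*Claim 1.* Finite costs make each $X_t$ integrable. Conditioning (5) on $B$ replaces $u$ by $\mathbb E[u\mid B]$. It preserves (P1) and membership in $\mathcal C$, and Jensen's inequality bounds the costs. By (P2), $\mathbb E[X_t\mid B]$ is $\mathcal F_{t^+}$-measurable.

A strong policy is a function of the increments of $B$ that commutes with shifts in $\mathbb T_w$. Strong policies driven by the same $B$ are thus jointly invariant, and convexity follows.

*Claim 2.* Use the policy $\theta X_{t/\theta^2}$, driven by $\theta B_{t/\theta^2}$.

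*Claim 3.* Put $B'=G^{\mathsf T}(GG^{\mathsf T})^{-1}B$, and let $\sigma_l^2$ be the variance parameter of $B'_l$. If $\sigma_l=0$, set $Y_l'=0$. Otherwise, take the stationary diffusion
$$dY_l'=2\pi\sigma_l^2\cot(\pi Y_l')\,dt+dB_l'$$
on $(0,1)$. Its density is proportional to $\sin^4(\pi y)$, so its drift has a finite fourth moment. Condition it on $B_l'$ as in claim 1, and set $Y=GY'$.

*Claim 4.* Let $X^\ell$ be $Y$ plus the projection of $X-Y$ onto the ball of radius $\ell$. Then $X_t^\ell$ lies on the segment from $Y_t$ to $X_t$, and $X^\ell-Y$ is absolutely continuous. So $X^\ell$ is a bounded strong policy.

Its control equals $u$ where $|X-Y|<\ell$, and has norm at most $|u|+2|u^Y|$ elsewhere. Both costs converge as $\ell\to\infty$ by dominated convergence. To obtain $e<1$, first mix in a small weight of a rescaled $Y$ with $e(Y)\le\frac12$. $\square$

### D. Proof of Lemma 4

**Part A: Random time origin.** Use the credits of Lemma 1. For each $n$, choose $K\ge n^3$ so large that, over every horizon of at least $K$ frames, the average of $\mathbb Ec_k$ is at most $(1+o(1))n^{-2}$ and the average of $\mathbb E\mathbf 1\cdot q_k$ is at most $(b+o(1))n$.

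Let $k_0$ be independent of the system and uniform on $\{0,\dots,K-1\}$. If $0<w<\infty$, take $K$ divisible by $W$ and restrict $k_0$ to multiples of $W$. With sums over $k_0\le k<k_0+\lfloor n^2t\rfloor$, define
$$x_t^n=\frac{q_{k_0+\lfloor n^2t\rfloor}}n,\qquad \tilde B_t^n=\frac1n\sum\xi_k,\qquad U_t^n=\frac1n\sum(s_k-s_k^0),\qquad J_t^n=\sum c_k .$$
Then $x^n=x_0^n+\tilde B^n-U^n$, and $\tilde B^n\Rightarrow\tilde B$ by Donsker's theorem.

Put $w'=w$ if $w<\infty$, and $w'=0$ otherwise. Any given frame falls in the scaled interval $[0,\tau]$ with probability at most $(\tau+w'+o(1))n^2/K$. Hence
$$\limsup_n\mathbb EJ_\tau^n\le\tau+w',\qquad \limsup_n\mathbb E\int_0^\tau\mathbf 1\cdot x_t^n\,dt\le b(\tau+w').\tag{13}$$

**Part B: Pathwise inequality.** Fix $v\in\mathbb Q^L$ and put $z_n=z(v/n)$. Every action satisfies
$$z_n\cdot(s_k-s_k^0)\le c_k+D(\omega_k,z_n).$$
By Lemma 2, the last terms are i.i.d. with mean $(\frac12|Gv|^2+o(1))n^{-2}$ and variance $O(n^{-3})$. Kolmogorov's maximal inequality gives
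$$nz_n\cdot(U_t^n-U_{t'}^n)\le J_t^n-J_{t'}^n+\tfrac12|Gv|^2(t-t')+o_P(1).\tag{14}$$
Here $o_P(1)$ tends to zero in probability, uniformly over $t'\le t$ in a bounded interval.

By a diagonal argument, choose $\ell_n\to0$ such that $|nz(v/n)-Hv|=o(\ell_n)$ for every $v\in\mathbb Q^L$. Let a bar denote the moving average over $[t,t+\ell_n]$. By (13), $\ell_n\sup_{t\le\tau}|\bar x_t^n|$ is bounded in probability. So is $\ell_n\sup_{t',t\le\tau}|\bar U_t^n-\bar U_{t'}^n|$. We may therefore average (14) and replace $nz_n$ by $Hv$:
$$Gv\cdot G(\bar U_t^n-\bar U_{t'}^n)\le\bar J_t^n-\bar J_{t'}^n+\tfrac12|Gv|^2(t-t')+o_P(1).\tag{15}$$

**Part C: The limit.** The vectors $Gv$ with $v\in\mathbb Q^L$ are dense in $\mathbb R^d$. For any $\rho>0$, choose finitely many of them, of norm at most $2\rho$, whose convex hull contains the ball of radius $\rho$. Then (15) gives, for $t'\le t\le\tau$,
$$|G(\bar U_t^n-\bar U_{t'}^n)|\le J_{\tau+1}^n/\rho+2\rho(t-t')+o_P(1).$$
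With (13), this shows that $X^n=G\bar x^n$ is tight in the space of continuous paths.

Along a subsequence, $(X^n,G\tilde B^n,(J_\tau^n)_{\tau\in\mathbb N})$ converges in law to some $(X,B,(J_\tau))$, with $X$ in $\mathcal C$. Put $U=X_0+B-X$. Sum (15) over a rational partition $(t_j)$ of $[0,\tau]$, with a separate $v$ on each piece. Passing to the limit and maximizing over these vectors gives, almost surely,
$$\sum_j\frac{|U_{t_{j+1}}-U_{t_j}|^2}{2(t_{j+1}-t_j)}\le J_{\tau+1}.$$
By F. Riesz's criterion, $U$ is absolutely continuous, and its derivative $u$ satisfies $\int_0^\tau\frac12|u|^2\le J_{\tau+1}$. Since $f(X^n)\le\mathbf 1\cdot\bar x^n$, Fatou's lemma and (13) give
$$\mathbb E\int_0^\tau\tfrac12|u|^2\le\tau+1+w',\qquad \mathbb E\int_0^\tau f(X)\le b(\tau+1+w').\tag{16}$$

Shifting $k_0$ by $\lfloor n^2t\rfloor$, or by $W$ when $0<w<\infty$, changes its law by $o(1)$ in total variation. This gives (P1).

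If $w=0$, then $X^n$ on $[0,t]$ uses no frame beyond $k_0+n^2(t+o(1))$. If $0<w<\infty$ and $t<jw$, then for large $n$ it uses only frames before $k_0+jW$. Independence from the later frames survives the weak limit, and continuity of paths gives (P2).

Finally, (P1) lets us extend the process to all of $\mathbb R$. Dividing (16) by $\tau\to\infty$ gives $e(X)\le1$ and $b(X)\le b$. $\square$

### E. Proof of Lemma 5

Let $\Delta$ bound every $|a_l-s_l|$, and require $\nu\ge2\Delta$. For $i\in\{2,4\}$, put $\varphi_i(y)=y^{-i}+\exp(iy)$.

Before the credit is lowered, a coordinate $y$ moves by at most $\Delta/n\le\min(y/2,1)$ to a value $y'$. Its mean change is $-\kappa n^{-2}(1-1/y)$. Taylor's theorem gives
$$n^2\big(\mathbb E\varphi_i(y')-\varphi_i(y)\big)\le-\kappa\, i\Big(1-\frac1y\Big)\big(\exp(iy)-y^{-i-1}\big)+C_1\big(y^{-i-2}+\exp(iy)\big),$$
where $C_1$ depends only on $\Delta$.

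For $y\le\frac14$ and for $y\ge2$, the first term is at most $-\frac\kappa4(y^{-i-2}+\exp(iy))$. Take $\kappa=4(C_1+1)$. The right side is then at most $-\varphi_i(y)+C$ for all $y>0$. Next take $\nu$ so large that Lemma 2 applies to every $v$ used by the rule.

Lowering the credit only replaces a value $y'<\nu/n$ by $\nu/n$. This decreases $\varphi_i$ when $n$ is large. Hence $\Phi_i(q)=\sum_l\varphi_i(y_l)$ satisfies
$$\mathbb E[\Phi_i(q_{k+1})\mid q_k]\le(1-n^{-2})\Phi_i(q_k)+C_0n^{-2}.$$
The case $i=2$ proves the first claim. Since $\Phi\ge1$ and $\Phi_4$ is comparable to $\Phi^2$, the case $i=4$ gives $\mathbb E\Phi(q_k)^2\le C\Phi(q)^2$.

The rule $\pi_v$ has mean regret at most $C|v|^2\le Cn^{-2}\Phi(q_k)$. Lowering the credit adds a bounded regret. This happens only when some $q_l\le\Delta$, and then $n^{-2}\Phi(q_k)\ge(\Delta+\nu)^{-2}$. Thus
$$\mathbb E[c_k\mid q_k]+n^{-3}\mathbf 1\cdot q_k\le Cn^{-2}\Phi(q_k).$$
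By Minkowski's inequality, the sum of these terms has $L^2$ norm at most $C\tau\Phi(q)$. The martingale $\sum(c_k-\mathbb E[c_k\mid q_k])$ has second moment at most $C\sum\mathbb Ec_k\le C\tau\Phi(q)$. This proves the second claim. $\square$

### F. Proof of Lemma 6

Rescale $Y$ so that $f(Y)\le\delta$. Let $\chi$ be piecewise linear, with $\chi_0=0$, $\chi=1$ on $[1,\tau-2]$, and $\chi=0$ on $[\tau-1,\tau]$. Define
$$X_t'=\mathbb E\big[\chi_tX_t+(1-\chi_t)Y_t\ \big|\ (B_{t'})_{0\le t'\le\tau}\big].$$
This process is bounded and lies in $\mathcal C$. Its value at $t$ depends only on $B$ up to $t^+$, and $X'_0=\mathbb EY_0$. It satisfies (5), with control $u'$ equal to the conditional expectation of $\chi u+(1-\chi)u^Y-\dot\chi(X-Y)$.

The expected total energy and backlog of $X'$ are thus at most $\tau e(X)+C$ and $\tau b(X)+C$, with $C$ independent of $\tau$. Also, $f(X'_t)\le\delta$ at $t=0$ and on $[\tau-1,\tau]$.

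Let $Z_t\ge0$ be a measurable minimizer in (4) for $y=X_t'$. For $t<0$, put $Z_t=Z_0$ and $\tilde B_t=0$. Set $U=Z_0+\tilde B-Z$, so that $GU_t=\int_0^tu'$. For $\ell\in(0,1)$, define $v_t^\ell=(U_t-U_{t-\ell})/\ell$.

This process is square integrable and depends only on $\tilde B$ up to $t^+$. Since $Gv^\ell$ is a moving average of $u'$, its energy is no larger than that of $u'$. Moreover,
$$\tilde B_t-\int_0^tv^\ell=\Big(\frac1\ell\int_{t-\ell}^tZ-Z_0\Big)+\Big(\tilde B_t-\frac1\ell\int_{t-\ell}^t\tilde B\Big).$$
The first bracket has coordinates in $[-\delta,C]$, and in $[-\delta,\delta]$ at $t=\tau$. The expected time integral of its $1$-norm is at most $\tau(b(X)+L\delta)+C$. The supremum of the second bracket tends to zero in $L^2$ as $\ell\to0$. For small $\ell$, the process $v^\ell$ therefore satisfies (7) and (8) with room to spare.

It remains to approximate $v^\ell$ by a plan in $L^2(dt\times d\Pr)$. First approximate it by a step process whose value on each step is known at the left endpoint. Then approximate each value by a bounded continuous function of finitely many available values of $\tilde B$. Finally, round these functions on a fine lattice whose cell boundaries have probability zero. The result is a plan. The changes in the energy and in $F$, measured uniformly in $t$ and in mean square, can be made arbitrarily small. $\square$

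### G. Proof of Lemma 7

Since $\mathbb E(s^v-s^0)=v$, we have
$$\mathcal E_{k+1}=\mathcal E_k-gn^{-2}\,\Pi\mathcal E_k\,1_{\{|\mathcal E_k|\le1\}}+\mathcal M_{k+1}-\mathcal M_k .$$
Here $\mathcal M$ is a martingale with $\mathcal M_0=0$ and increments at most $C/n$, where $C$ does not depend on $g$. By Lemma 2, the increments of $G\mathcal M$ have second moment $o(n^{-2})$. Doob's inequality then shows that $(I-\Pi)\mathcal E=(I-\Pi)\mathcal M$ tends to zero uniformly in probability.

Put $\theta=1-g/n^2$. Up to and including the first time that $|\mathcal E_k|>1$, summation by parts gives
$$\Pi\mathcal E_k=\sum_{i=1}^{k-1}(1-\theta)\theta^{i-1}\,\Pi(\mathcal M_k-\mathcal M_{k-i})+\theta^{k-1}\Pi\mathcal M_k .$$
The weights sum to one. Lags above $\lceil n^2/\sqrt g\rceil$ have total weight at most $\exp(-\sqrt g)$, and $\mathbb E\max_k|\mathcal M_k|^2\le C\tau$.

For shorter lags, use the maximal Azuma inequality and a union bound over blocks of that length. The probability that some such increment exceeds $\delta/4$ is at most $C\tau\sqrt g\exp(-\delta^2\sqrt g/C)$. Taking $g$ large proves the first claim.

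Because $G\Pi=0$, the conditional mean of $c_k$ is $(\frac12|Gv_k|^2+o(1))n^{-2}$, uniformly. For fixed $g$, Lemma 2 gives $0\le c_k\le C/n$. The conditional variances thus sum to $O(1/n)$, which proves the second claim. $\square$

### H. Proof of Lemma 8

Choose $g$ by Lemma 7, with $\eta'$ equal to $\eta$ divided by the number of step functions in the plan. The initial backlog of an episode depends only on earlier frames. We condition on it, so that $m$ is deterministic. Below, $C_2$ depends on $X$ and $\delta$. The constants $C_3$ and $C_4$ may also depend on $\tau$, but not on $\eta$.

**Part A: Before a switch.** Suppose that $q$ is good, and consider the trajectory obtained by tracking without ever switching. It coincides with the trajectory of one of finitely many deterministic targets. By a union bound, Lemma 7 applies to it with $\eta$ in place of $\eta'$, although the choice of target depends on the future.

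At $t=k\tau/N$, this trajectory satisfies
$$q_k/n=m(t)+F_t(\tilde B^n)-\mathcal E_k+o(1).$$
Say that the episode *succeeds* if (8) holds for $\tilde B^n$ and $\max_k|\mathcal E_k|\le\delta$. By Donsker's theorem and the almost sure continuity of the plan, failure has probability at most $3\eta$ for large $n$. On success there is no switch, because $5\delta\le m_l\le M$. The final backlog is then good, because $m(\tau)=\mathbf 1$.

Regret is nonnegative, so the regret before a switch is at most that of the whole trajectory. The function $\dot m$ is bounded and supported on two unit intervals. Before a switch, $q_k/n$ lies in the bounded set $\mathcal K$. Lemma 7, (7), and weak convergence therefore give, uniformly over good $q$,
$$\limsup_n\mathbb E\sum_{\text{before}}c_k\le\tau e(X)+C_2\sqrt\tau,$$
$$\limsup_n\mathbb E\sum_{\text{before}}n^{-3}\mathbf 1\cdot q_k\le\tau\big(b(X)+8L\delta\big)+C_2+C_3\eta .$$

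**Part B: After a switch.** Let $\Theta(q)=\Phi(q)1_{\{\Phi(q)>M\}}$. Let $S'$ be the sum of $c_k+n^{-3}\mathbf 1\cdot q_k$ after the switch, plus the final value of $\Theta$. Then $S'=0$ on success, and $S'$ is bounded if no switch occurs. At a switch, $q_k/n$ is within $O(1/n)$ of $\mathcal K$, so $\Phi(q_k)$ is bounded.

If $w=0$, the switch occurs at a stopping time, and Lemma 5 gives $\mathbb ES'^2\le C_3$.

If $w>0$, the switch occurs at one of at most $1+\tau/w$ deterministic times. For each such time that tracking reaches, consider a run of the safe rule from that time, whether or not the switch is made. Its initial state depends only on earlier frames, so Lemma 5 applies to it. The sum of the quantities $S+\Phi(q_N)$ over these runs, plus a constant, bounds $S'$. Again $\mathbb ES'^2\le C_3$.

In both cases, the Cauchy–Schwarz inequality gives $\mathbb ES'\le\sqrt{3\eta C_3}$.

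**Part C: Long-run averages.** If $q$ is not good, Lemma 5 bounds the expected cost $S$ of the episode by $C_\tau\Theta(q)$. Since $\tau\ge4$ and $C_0\le M/4$, it also bounds the expected final value of $\Theta$ by $\Theta(q)/2$.

Hence the value $\Theta_i$ at the start of episode $i$ obeys
$$\mathbb E\Theta_{i+1}\le\tfrac12\mathbb E\Theta_i+\sqrt{3\eta C_3},$$
and $\limsup_i\mathbb E\Theta_i\le2\sqrt{3\eta C_3}$. Summing over episodes and using Lemma 1,
$$\limsup_nn^2(\overline P-P^*)\le e(X)+\frac{C_2}{\sqrt\tau}+C_4\sqrt\eta,$$
$$\limsup_n\frac{\overline Q}n\le b(X)+8L\delta+\frac{C_2}\tau+C_4\sqrt\eta .$$
Choose $\delta$ small, then $\tau$ large, and then $\eta$ small. The right sides fall below $1$ and $b'$ respectively. $\square$

### I. Proof of Theorem 1

A rescaled $Y$ shows that $\Gamma$ is bounded. Along any sequence with $\varepsilon\to0$ and $\varepsilon W\to w$, Lemmas 3 and 8 give $\limsup\sqrt\varepsilon\,Q_W^*(\varepsilon)\le\Gamma(w)$. Apply Lemma 4 to nearly optimal algorithms along a subsequence that attains the lower limit. This yields
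$$\sqrt\varepsilon\,Q_W^*(\varepsilon)\to\Gamma(w),\tag{17}$$
together with a policy that attains (6).

Now let $w_j\to w$ in the compact metrizable space $[0,\infty]$. By (17), choose $\varepsilon_j\to0$ and $W_j$ such that $\varepsilon_jW_j$ is within $1/j$ of $w_j$ and $\sqrt{\varepsilon_j}\,Q_{W_j}^*(\varepsilon_j)$ is within $1/j$ of $\Gamma(w_j)$. Applying (17) again gives $\Gamma(w_j)\to\Gamma(w)$. Continuity, compactness, and (17) imply (9). $\square$

### J. Proof of Theorem 2

By Theorem 1 and Lemma 3, an optimal strong policy exists for every $w$. Its backlog is positive, since $X\equiv0$ would make $B$ absolutely continuous. For $w\in\{0,\infty\}$, scaling then shows that it has $e=1$ and minimizes $b\sqrt e$.

**Part A: Proof of (10).** Let $X=X[B]$ be a strong $\infty$-policy whose control is adapted to $(\mathcal F_t)$. Put $\check B_t=B_{-t}$ and $\check X_t=X_{-t}[\check B]$. Then $\check X$ is a strong $\infty$-policy for $B$, with the same costs and with control $\check u_t=-u_{-t}[\check B]$.

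The control $\check u_t$ depends only on increments of $B$ after $t$, so it is independent of $u_t$. Stationarity gives $\mathbb Eu_t=0$, and hence $\mathbb E[u_t\cdot\check u_t]=0$. Thus $(X+\check X)/2$ has energy $e(X)/2$ and backlog at most $b(X)$. We obtain
$$\Gamma(\infty)\le b(X)\sqrt{e(X)/2}.\tag{18}$$
Taking $X$ to be an optimal strong $0$-policy proves (10).

**Part B: A second moment.** Let $X$ be an optimal strong policy for $w\in\{0,\infty\}$. We show that $\mathbb E|X_0|^2<\infty$.

Put $Z=X-Y$ and $\rho=\min(|Z|,\ell)$, where $\ell$ is not an atom of $|Z_0|$. For $0<\theta<1/\ell$, the process $X-\theta\rho Z$ is a policy with control $u+\theta\mathsf J(u^Y-u)$. Here $\mathsf J$ is the Jacobian of $z\mapsto\min(|z|,\ell)z$ at $Z$, and $0\preceq\mathsf J\preceq2\rho I$. Therefore
$$u\cdot\mathsf J(u^Y-u)\le\tfrac14u^Y\cdot\mathsf Ju^Y\le\tfrac12\rho|u^Y|^2 .$$

The energy rises by at most $\frac\theta2\mathbb E[\rho|u^Y|^2]+O(\theta^2)$. By convexity, the backlog falls by at least $\theta\,\mathbb E[\rho(f(X)-f(Y))]$. Minimality of $b\sqrt e$ gives
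$$\mathbb E[\rho(f(X)-f(Y))]\le\tfrac14\Gamma(w)\,\mathbb E[\rho|u^Y|^2].$$
Since $Y$ is bounded and $f(X)\ge|X|/C$, it follows that $\mathbb E\rho^2\le C\,\mathbb E[\rho(1+|u^Y|^2)]$. The Cauchy–Schwarz inequality and $\mathbb E|u^Y|^4<\infty$ bound $\mathbb E\rho^2$ independently of $\ell$. Let $\ell\to\infty$.

**Part C: Proof of (11).** By (10), we may assume $w<\infty$. Let $X$ be an optimal strong $0$-policy and $\chi_t=\sin^2(\pi t/w)$. For $0<\theta<1$, define
$$X_t'=\mathbb E\big[X_t+\theta\chi_t(\check X_t-X_t)\ \big|\ \mathcal F_{t^+}\big].$$
This process agrees with $X$ from both sides at window boundaries. It is thus a strong $w$-policy, and $b(X')\le\Gamma(0)$.

Before conditioning, its control is $u+\theta\chi(\check u-u)-\theta\dot\chi(\check X-X)$. We use Part B, stationarity, $\langle\chi\rangle=\frac12$, $\langle\dot\chi\rangle=0$, and $\mathbb E[u\cdot(\check u-u)]=-2$. These give
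$$e(X')\le1-\theta+O(\theta^2),$$
which is below $1$ for small $\theta$. Now mix $X'$ with a small weight of $X$ rescaled to the costs $(4,\Gamma(0)/2)$. The result has $e\le1$ and $b<\Gamma(0)$.

**Part D: Proof of (12).** Let $X$ be an optimal strong $\infty$-policy, with control $u$. By (10), we may assume $0<w<\infty$.

For the upper bound, it suffices to consider large $w$. Put $\chi_t=\min(1,\operatorname{dist}(t,w\mathbb Z))$. Then $\mathbb E[\chi_tX_t+(1-\chi_t)Y_t\mid\mathcal F_{t^+}]$ is a strong $w$-policy. By Part B, it has $e\le1+C/w$ and $b\le\Gamma(\infty)+C/w$. Mix in, with weight $2C/w$, a rescaled $Y$ that has $e(Y)\le\frac12$. This restores $e\le1$ and adds $O(1/w)$ to the backlog.

For the lower bound, let $X^w$ be an optimal strong $w$-policy, and put $I=\langle\mathbb E|u_t^w-u_t|^2\rangle$. The midpoint of $X$ and $X^w$ has energy at most $1-I/8$. After an independent time shift, uniform on $[0,w]$, it is an $\infty$-policy. Hence
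$$\Gamma(\infty)\le\tfrac12\big(\Gamma(w)+\Gamma(\infty)\big)\sqrt{1-I/8},$$
which implies $\Gamma(w)-\Gamma(\infty)\ge\Gamma(\infty)I/8$.

For $0\le t<w$, the control $u_t^w$ is $\mathcal F_w$-measurable. By stationarity of $u$,
$$I\ge\frac1w\int_0^w\phi(t)\,dt,\qquad \phi(t)=\mathbb E\big|u_0-\mathbb E[u_0\mid\mathcal F_t]\big|^2 .$$
We have $\phi(0)>0$. Otherwise $u$ would be adapted, and (18) would give $\Gamma(\infty)\le\Gamma(\infty)/\sqrt2$. Since the Brownian filtration is right-continuous, $\phi$ is bounded below by a positive constant near zero. Thus $I\ge1/(C(1+w))$. $\square$

### K. Proof of Theorem 3

**Part A: Reduction to one queue.** Take the $h_j$ as the rows of $G$. Then $\mathcal C=\mathbb R_+^d$ and $f(y)=\sum_jy_j/|h_j|_\infty$. Each coordinate of a policy is a scalar policy. Conversely, strong scalar policies for the coordinates of $B$ combine into a policy, whatever the correlations of $B$.

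For $w\in\{0,\infty\}$, let $\Gamma_1(w)$ be the scalar value with unit variance and $f(y)=y$. Put $k_j=\operatorname{Var}(h_j\cdot\xi)/|h_j|_\infty$. By scaling, the least backlog of coordinate $j$ at energy $e_j$ is $\Gamma_1(w)k_j/\sqrt{e_j}$. Minimizing the sum subject to $\sum_je_j\le1$ gives $\Gamma(w)=\Gamma_1(w)K_0$.

Scaling also gives, in the scalar problem,
$$\inf(e+b)=3\big(\Gamma_1(w)/2\big)^{2/3},\tag{19}$$
and any minimizer has $b=2e$. By Lemma 3, lower bounds on $e+b$ need only be checked for bounded strong policies.

**Part B: No prediction.** Let $\psi(x)=\operatorname{Ai}(2^{1/3}x-\alpha)$ and $c_0=2^{-1/3}\alpha$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $-\frac12\psi''+x\psi=c_0\psi$.

For a bounded strong $0$-policy, apply Itô's formula to $h(x)=-\log\psi(x+\delta)$ with $\delta>0$. Stationarity gives
$$0=\mathbb E\big[\tfrac12h''(X)-uh'(X)\big]\ge\mathbb E\big[\tfrac12h''(X)-\tfrac12h'(X)^2\big]-e=c_0-\delta-b-e .$$
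Thus $e+b\ge c_0$. The stationary diffusion with $u=-\psi'(X)/\psi(X)$ has density proportional to $\psi^2$, and its cost is
$$e+b=\frac{\int_0^\infty(\frac12\psi'^2+x\psi^2)\,dx}{\int_0^\infty\psi^2\,dx}=c_0 .$$
By (19), $\Gamma_1(0)=2(c_0/3)^{3/2}=\sqrt2(\alpha/3)^{3/2}$.

**Part C: Complete prediction.** Let $\mathcal G$ be the greatest convex minorant of $B_t+t^2/2$, with right derivative $\mathcal G'$. Set
$$X_t=B_t+t^2/2-\mathcal G(t),\qquad u_t=\mathcal G'(t)-t .$$
A time shift changes the path and its minorant by the same affine function, so $X$ is stationary. Also $0\le X_0\le-\min_t(B_t+t^2/2)$, which has all moments.

Up to null events, $\mathcal G'(0)\le x$ exactly when $B_t+t^2/2-xt$ attains its minimum at a nonnegative time. By stationarity of increments and Brownian scaling, that time has the law of $x+2^{2/3}\zeta$. Since $\zeta$ is symmetric, $u_0$ has the law of $2^{2/3}\zeta$, a known property of this minorant [18]. Hence $X$ is a strong $\infty$-policy with $e(X)=2^{1/3}\mathbb E\zeta^2$.

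Let $\hat X$ be any bounded strong $\infty$-policy, with control $\hat u$. The derivative of $X-\hat X$ is $\hat u-u$. Convexity and integration by parts give
$$\int_0^1\tfrac12(\hat u^2-u^2)\,dt\ge\big[u(X-\hat X)\big]_0^1-\int_0^1(X-\hat X)\,d\mathcal G'+\int_0^1(X-\hat X)\,dt .$$
The first term has mean zero by stationarity. The second term is nonnegative, because $d\mathcal G'\ge0$ is supported on $\{X=0\}$ and $\hat X\ge0$. Taking expectations shows that $X$ minimizes $e+b$. Therefore $b(X)=2e(X)$, and (19) gives
$$\Gamma_1(\infty)=2e(X)^{3/2}=(2\,\mathbb E\zeta^2)^{3/2}.\qquad\square$$
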